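\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tauh}{\hat{\tau}}
\newcommand{\taut}{\tilde{\tau}}
\newcommand{\vh}{\hat{V}}
\newcommand{\vhn}{\hat{V}_{\mathrm{ney}}}
\newcommand{\rb}{\bar{r}}

\title{Randomization Inference Conditional on Exponentially Many Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A design-based confidence interval for the sample average treatment effect (SATE) covers on average over all treatment assignments. Given a visible feature of the assignment that was drawn, or under a re-randomization rule, its coverage can be zero. We determine how much conditioning is possible. For $n$ units with bounded outcomes and any $M$ events of probability at least $e^{-k}$, we construct a single interval that has non-asymptotic coverage conditional on each event. It is therefore valid under each of the $M$ re-randomized designs, even if the analyst is not told which one was used. Asymptotically, it is no longer than the usual Wald interval when $(k+1)(k+\log M)=o(n)$. Thus one can condition on $e^{o(n)}$ arbitrary events of fixed probability, or on $e^{o(\sqrt n)}$ events of probability $e^{-o(\sqrt n)}$, at no first-order cost. We show that this threshold is exact when $k\to\infty$, find the minimax length for all $n$, $k$ and $M$ up to constants, and prove that estimators which are linear in the outcomes already fail for polynomially many events.
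\end{abstract}

\section{Introduction}

In a randomized experiment, a confidence interval can be justified by the experimenter's coin flips alone. The potential outcomes $Y_i(1)$ and $Y_i(0)$ of the $n$ units are regarded as fixed numbers, the assignment $Z\in\{0,1\}^n$ is the only random quantity, and the target is the sample average treatment effect (SATE)
\[
\tau=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.
\]
The customary Wald interval combines the Horvitz--Thompson (HT) estimator with a conservative variance estimate and a normal quantile. Its justification is a central limit theorem \citep{li2017}. For bounded outcomes, \citet{freidling2026} uses concentration inequalities instead, in order to obtain coverage at every $n$. At the 95\% level, his intervals are asymptotically 39\% longer than the Wald interval in Bernoulli trials and 46\% longer under complete randomization. He leaves re-randomized designs open, because their assignment distribution is only available implicitly.

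Both kinds of guarantee average over assignments that did not occur. This is a long-standing objection to randomization inference \citep{basu1980,senn1989}. Suppose that the treatment has no effect and that the outcome equals a binary baseline covariate held by half of the units. For any constant $c$, consider the event that the two arms differ by more than $c/\sqrt n$ in this covariate. Its probability has a positive limit, and it can be recognized before any outcome is measured. On this event, an interval of half-length $c/\sqrt n$ around the difference in means \emph{never} covers.

Adjusting for the covariate repairs this example. However, a critic can inspect many covariates, their interactions, and any other pattern in the assignment. Conditioning on all of them jointly leaves a single assignment and no randomness. We therefore ask for one interval $C$ that withstands each inspection separately. Given the assignment distribution $\PR$ and events $E_1,\ldots,E_M\subseteq\{0,1\}^n$ of probability at least $e^{-k}$, we require
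\begin{equation}\label{eq:goal}
\PR(\tau\in C\mid Z\in E_j)\ge 1-\alpha\quad\text{for all $j$ and all potential outcomes in $[0,1]$.}
\end{equation}
The events may overlap and need not have any structure. Re-randomizing until $Z\in E_j$ produces the design $\PR(\cdot\mid E_j)$. So~\eqref{eq:goal} also says that $C$ is valid under each of $M$ re-randomization rules. This remains true if the rule is secret and was picked by someone who knows all potential outcomes.

An obvious way to achieve~\eqref{eq:goal} is to use an unconditional interval at level $\alpha e^{-k}$. Its length is of order $\sqrt{k/n}$ for large $k$. We show that one can do far better.
\begin{enumerate}
\item There is an explicit interval that satisfies~\eqref{eq:goal} in finite samples and is asymptotically no longer than the Wald interval whenever $(k+1)(k+\log M)=o(n)$ (Theorem~\ref{thm:wald}). It uses one auxiliary normal draw. A non-randomized version is 14\% longer at the 95\% level.
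\item For fair coin flips and $k\to\infty$, the condition $k(k+\log M)=o(n)$ is also necessary (Theorem~\ref{thm:threshold}). For all $n,k,M$ and $\alpha\le0.05$, the minimax length is of order
\begin{equation}\label{eq:rate}
\min\left\{1,\ \sqrt{\frac{\log(1/\alpha)}{n}}+\frac kn+\frac{\sqrt{k\min\{\log M,n\}}}{n}\right\}
\end{equation}
(Theorem~\ref{thm:minimax}). In particular, a single arbitrary re-randomization rule costs $k/n$ and not $\sqrt{k/n}$.
\item No estimator that is linear in the outcomes can do this. There is a list of $O(n^2)$ events on which all of them lose the root-$n$ rate, while our interval keeps the Wald length (Proposition~\ref{prop:linear}).
\end{enumerate}

The construction starts from the $m$-centred estimators of \citet{freidling2026}, which subtract a constant $m$ from each outcome. We let the centre change from unit to unit. Conditioning gives the assignments a small drift, and the bias of the estimator is the inner product of this drift with the centred outcomes. We choose the centres sequentially so that this inner product stays small for all $M$ drifts at once.

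\subsection{Related Work}

Conditional properties of confidence intervals were formalized by \citet{buehler1959} and \citet{robinson1979}. In experiments, \citet{hennessy2016} and \citet{pashley2021} condition on the cell of one partition of the assignments, and \citet{johansson2022} study inference given the observed covariate imbalance. We do not know of earlier design-based intervals that are valid given each member of a large, arbitrary family of overlapping events. \citet{barber2021} study a similar requirement for prediction intervals. There, one has $n$ draws from the space on which the events are defined, whereas we have a single draw $Z$.

The theory of re-randomization \citep{morgan2012} is mostly asymptotic and concerns known criteria based on covariate means \citep{li2018,wang2022}. For arbitrary criteria, \citet{banerjee2020} bound the loss in robustness from choosing among $e^k$ random assignments by a term of order $\sqrt{k/n}$. For one known design, \citet{chen2020} compute nearly optimal linear estimators under squared error. Analysing a known design through its sequential selection probabilities goes back to \citet{raj1956}.

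Non-asymptotic, unconditional intervals for the SATE are due to \citet{sandoval2026} and \citet{freidling2026}. For the mean of bounded variables, finite-sample validity is known to be compatible with the Wald length \citep{romano2000,martinez2026}. Our contribution is that this length survives the requirement~\eqref{eq:goal}.

We borrow several tools. The rule for the centres is an instance of defensive forecasting \citep{vovk2005}. Making residuals orthogonal to many test functions is the idea behind multicalibration \citep{hebert2018}. \citet{kim2022} use it to obtain estimates that are accurate for a whole class of propensity scores, and \citet{wang2024} use a related correction to debias inverse propensity weighting without an outcome model. These two articles are closest to our mechanism, but they treat independent observations and propensities that are functions of unit-level covariates. Finally, we complete a martingale to a constant variance and compare it step by step with a Gaussian, as in \citet{bolthausen1982}.

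\subsection{Organization of the Article}

Section~\ref{sec:setting} fixes notation and assumptions. Section~\ref{sec:main} defines the estimator, states two concentration inequalities and derives Hoeffding and Wald-type intervals. Section~\ref{sec:designs} applies them to complete randomization, to re-randomization and to classes of events of bounded dimension. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} discusses limitations. Longer proofs are in the appendix.

\section{Setting}\label{sec:setting}

There are $n\ge2$ units, and we observe $Z$ and $Y_i=Y_i(Z_i)$.

\begin{assumption}[Boundedness]\label{ass:bounded}
All potential outcomes lie in $[0,1]$.
\end{assumption}

Any other known range reduces to this one by rescaling. Let $\PR$ be a reference Bernoulli trial, under which the $Z_i$ are independent with means $\pi_i\in(0,1)$.

\begin{assumption}[List of Designs]\label{ass:list}
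The assignment is drawn from one of $M$ distributions $\Q_1,\ldots,\Q_M$ on $\{0,1\}^n$, which satisfy $\Q_j(z)\le e^k\,\PR(z)$ for all $z$. The list is fixed and known. The index $j$ is unknown.
\end{assumption}

Both assumptions are in force throughout. The choice $\Q_j=\PR(\cdot\mid E_j)$ gives problem~\eqref{eq:goal}. The list may depend on covariates, and adding $\PR$ to it ensures unconditional coverage as well.

We write
\[
v_i=\pi_i(1-\pi_i),\qquad \xi_i=\frac{Z_i-\pi_i}{v_i},\qquad w_i=(1-\pi_i)Y_i(1)+\pi_iY_i(0),\qquad \Delta_i=Y_i(1)-Y_i(0).
\]
Let $\underline\pi=\min_i\min\{\pi_i,1-\pi_i\}$ and $B=\underline\pi^{-2}\ge4$. Then $1\le\xi_i^2\le B$ and $1/v_i\le B$. Checking both values of $Z_i$ shows that, for every number $c$,
\begin{equation}\label{eq:identity}
\xi_i(Y_i-c)=\Delta_i+\xi_i(w_i-c).
\end{equation}
Since $\E_\PR\xi_i=0$ and $\E_\PR\xi_i^2=1/v_i$, it follows that
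\begin{equation}\label{eq:moments}
\E_\PR[\xi_i^2(Y_i-c)]=\frac{w_i-c}{v_i},\qquad \E_\PR[\xi_i^2(Y_i-c)^2]=\Delta_i^2+\frac{(w_i-c)^2}{v_i}.
\end{equation}

Our benchmark is the best of the centred HT estimators $n^{-1}\sum_i\xi_i(Y_i-f_i)$, where $f$ ranges over a fixed finite dictionary $\F\subset[0,1]^n$. The default dictionary consists of the $2n+1$ constant vectors with values $0,\frac1{2n},\ldots,1$. Predictions from covariates can be added to it. Define
\[
V=\min_{f\in\F}\frac1n\sum_{i=1}^n\frac{(w_i-f_i)^2}{v_i},\qquad \vh=\min_{f\in\F}\vh(f),
\]
where $\vh(f)$ is the sample variance, with divisor $n-1$, of the terms $\xi_i(Y_i-f_i)$. By~\eqref{eq:identity}, $V/n$ is the smallest variance of these estimators under $\PR$. The shortest of their Wald intervals has half-length $\Phi^{-1}(1-\alpha/2)(\vh/n)^{1/2}$.

Lastly, we fix a tuning parameter $\delta\in(0,1)$ and abbreviate
\begin{equation}\label{eq:parameters}
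\ell=\log(4/\delta),\quad \kappa=k+2\ell,\quad \mu=\log(4M),\quad \nu=\log(2|\F|),\quad \theta=\kappa+\nu+\log n.
\end{equation}
By Assumption~\ref{ass:list}, an event of $\PR$-probability $ce^{-\kappa}$ has probability at most $ce^{-2\ell}$ under every $\Q_j$.

\section{Simultaneously Valid Intervals}\label{sec:main}

We process the units in any fixed order. This is a device of the analysis; the experiment need not be sequential. A quantity indexed by $i$ is called predictable if it is a function of $Z_{<i}=(Z_1,\ldots,Z_{i-1})$. As the potential outcomes are fixed, such a quantity may also depend on $Y_1,\ldots,Y_{i-1}$.

\subsection{Sequential Centring}

For each design, define the sequential propensity and the drift
\[
q_{j,i}=\Q_j(Z_i=1\mid Z_{<i}),\qquad a_{j,i}=q_{j,i}-\pi_i.
\]
If $Z_{<i}$ is impossible under $\Q_j$, we put $q_{j,i}=\pi_i$. Our estimator is
\[
\tauh=\frac1n\sum_{i=1}^n\xi_i(Y_i-m_i),
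\]
with predictable centres $m_i\in[0,1]$ that we now define. They are chosen so that a group of gamblers cannot jointly profit from betting on the residuals
\[
r_i=\xi_i^2(Y_i-m_i)/B\in[-m_i,1-m_i].
\]

There are two gamblers $(j,+)$ and $(j,-)$ for each design, with initial wealth $1/(4M)$ each. There is one gambler for each $f\in\F$, with initial wealth $1/(2|\F|)$. If the centre of unit $i$ is $c$, their stakes are
\[
x_{(j,\pm),i}(c)=\pm\eta\,a_{j,i},\qquad x_{f,i}(c)=\frac{f_i-c}{2B},\qquad\text{where }\eta=\sqrt{2\mu/\kappa}.
\]
Let $W_{u,i-1}>0$ be the current wealth of gambler $u$. The function
\[
F_i(c)=\sum_uW_{u,i-1}\tanh x_{u,i}(c)
\]
is continuous and strictly decreasing. We set $m_i=0$ if $F_i(0)\le0$ and $m_i=1$ if $F_i(1)\ge0$. Otherwise, $m_i$ is the root of $F_i$. We then look at $(Z_i,Y_i)$ and update
\[
W_{u,i}=W_{u,i-1}\{1+r_i\tanh x_{u,i}(m_i)\}.
\]

To compare the centres with the dictionary, define the observable quantities
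\begin{equation}\label{eq:dhat}
K_f=\frac1{B^2}\sum_{i=1}^n(f_i-m_i)^2,\qquad
\hat D_f=5\nu+\frac1{B^2}\sum_{i=1}^n\xi_i^2\big\{(Y_i-f_i)^2-(Y_i-m_i)^2\big\}.
\end{equation}
The next lemma involves no probability. It says that the residuals are nearly orthogonal to every drift, and that the centres predict the outcomes nearly as well as every $f$.

\begin{lemma}\label{lem:path}
For every assignment, every $j$ and every $f\in\F$,
\[
\Big|\sum_{i=1}^na_{j,i}r_i\Big|\le\frac\mu\eta+\frac\eta2\sum_{i=1}^na_{j,i}^2,\qquad\quad \hat D_f\ge\frac{1+K_f}2.
\]
\end{lemma}

\begin{proof}
The total wealth starts at $1$ and changes by $r_iF_i(m_i)$ in step $i$. This is never positive, because $r_i\ge0$ if $m_i=0$ and $r_i\le0$ if $m_i=1$. Hence $W_{u,n}\le1$ for all $u$. For $|r|\le1$, convexity gives
\[
e^{rx}\le\cosh x+r\sinh x\le e^{x^2/2}(1+r\tanh x).
\]
Multiplying over $i$, we obtain $\sum_ir_ix_{u,i}(m_i)\le\log(1/W_{u,0})+\frac12\sum_ix_{u,i}(m_i)^2$. For $u=(j,\pm)$, this is the first claim. For $u=f$, it reads $B^{-1}\sum_i(f_i-m_i)r_i\le2\nu+K_f/4$. Expanding the squares in~\eqref{eq:dhat} and using $\xi_i^2\ge1$ yields
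\[
\hat D_f\ge5\nu+K_f-\frac2B\sum_i(f_i-m_i)r_i\ge\nu+\frac{K_f}2.
\]
It remains to note that $\nu\ge\log2>1/2$.
\end{proof}

\subsection{Concentration Inequalities}

Fix the true design $\Q=\Q_j$ and drop the index $j$. By~\eqref{eq:moments},
\[
\rb_i:=\E_\PR[r_i\mid Z_{<i}]=\frac{w_i-m_i}{Bv_i}\in[-1,1].
\]
Identity~\eqref{eq:identity} splits the estimation error into a $\Q$-martingale and a bias term:
\begin{equation}\label{eq:decomposition}
\frac nB(\tauh-\tau)=X_n+A,\qquad X_i:=\sum_{l\le i}(Z_l-q_l)\rb_l,\qquad A:=\sum_{i=1}^na_i\rb_i.
\end{equation}
For a constant centre, $A$ can be of order $\sqrt{kn}$. For our centres, it has a bound that does not involve $n$.

\begin{theorem}\label{thm:drift}
With $\Q$-probability at least $1-e^{-\ell}-2e^{-2\ell}$,
\[
\sum_{i=1}^na_i^2\le\kappa\qquad\text{and}\qquad |A|\le\sqrt{2\kappa\mu}+\kappa.
\]
\end{theorem}

\begin{proof}
Let $\rho_i=\sqrt{q_i\pi_i}+\sqrt{(1-q_i)(1-\pi_i)}>0$. The usual comparison of Hellinger affinity and total variation gives $\rho_i^2\le1-a_i^2\le e^{-a_i^2}$. Taking conditional expectations one unit at a time shows that $\{\PR(Z)/\Q(Z)\}^{1/2}\prod_i\rho_i^{-1}$ has $\Q$-mean one. Hence $\E_\Q\exp(\frac12\sum_ia_i^2)\le e^{k/2}$, and Markov's inequality gives $\Q(\sum_ia_i^2>\kappa)\le e^{-\ell}$.

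Next, we work under $\PR$. Given $Z_{<i}$, the residual $r_i$ lies in an interval of length one and has mean $\rb_i$. By Hoeffding's lemma,
\[
\E_\PR\exp\Big(\pm\sqrt8\sum_ia_i(r_i-\rb_i)-\sum_ia_i^2\Big)\le1.
\]
So $\sqrt8\,|\sum_ia_i(r_i-\rb_i)|\le\kappa+\sum_ia_i^2$ outside an event of $\PR$-probability at most $2e^{-\kappa}$. That event has $\Q$-probability at most $2e^{-2\ell}$.

Outside both exceptional events, $|\sum_ia_i(r_i-\rb_i)|\le\kappa$. Moreover, Lemma~\ref{lem:path} gives $|\sum_ia_ir_i|\le\mu/\eta+\eta\kappa/2=\sqrt{2\kappa\mu}$.
\end{proof}

The centres may predict better than the dictionary, and by a random amount. The variance of $X_n$ is then random, so $X_n$ need not be approximately normal. To obtain a normal quantile, we restore the missing variance. Let $G\sim\mathcal N(0,1)$ be independent of $Z$ and define
\[
\taut=\tauh+\frac Bn\,\hat D^{1/2}\,G,\qquad \hat D=\min_{f\in\F}\hat D_f.
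\]
Lemma~\ref{lem:path} guarantees $\hat D>0$. From now on, probabilities include $G$. The following theorem is the central technical result; its full proof is in Appendix~\ref{app:gaussian}.

\begin{theorem}\label{thm:gaussian}
Define
\[
R=\frac Bn\Big\{\sqrt{2\kappa\mu}+2\kappa+10\sqrt{\ell\theta}+4(\ell+\log n)\log n\Big\}.
\]
For every $j$, both signs and every real $x\le\sqrt{2\ell}$,
\[
\Q_j\Big(\pm(\taut-\tau)>x\sqrt{V/n}+R\Big)\le1-\Phi(x)+3e^{-\ell}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Theorem~\ref{thm:drift} removes the bias. Lemma~\ref{lem:deficit} shows that $\hat D$ is close to the amount by which $\sum_iv_i\rb_i^2$ falls short of the constant $nV/B^2$. We then replace the increments of $X_n$ by Gaussian ones. By Lemma~\ref{lem:step}, the error of each replacement is absorbed by a small shift in location, and these shifts add up to at most $\kappa+4(\ell+\log n)\log n$.
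\end{proof}

\subsection{Hoeffding Confidence Intervals}

Theorem~\ref{thm:drift} already gives a non-randomized interval of fixed length.

\begin{proposition}\label{prop:hoeffding}
Let $\alpha\in(0,1)$ and $\delta=\alpha$. Under every $\Q_j$, the interval
\[
\left[\tauh\pm\left(\frac1n\sqrt{\frac\ell2\sum_{i=1}^n\frac1{v_i^2}}+\frac Bn\big(\sqrt{2\kappa\mu}+\kappa\big)\right)\right]
\]
contains $\tau$ with probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
Given $Z_{<i}$, the $i$-th increment of $BX_n$ lies in an interval of length $1/v_i$. By the Azuma--Hoeffding inequality, $B|X_n|\le(\frac\ell2\sum_iv_i^{-2})^{1/2}$ with probability at least $1-2e^{-\ell}$. Combine this with~\eqref{eq:decomposition} and Theorem~\ref{thm:drift}, and note that $3e^{-\ell}+2e^{-2\ell}\le\alpha$.
\end{proof}

\subsection{Wald-type Intervals}

Our main result replaces $V$ in Theorem~\ref{thm:gaussian} by its estimate.

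\begin{theorem}\label{thm:wald}
Let $\alpha\in(0,1)$ and $\delta\le\alpha/4$. Under every $\Q_j$, the interval
\[
\left[\taut\pm\left(\Phi^{-1}\Big(1-\frac\alpha2+\delta\Big)\sqrt{\frac{\vh}{n}}+1.3\,R\right)\right]
\]
contains $\tau$ with probability at least $1-\alpha$. Suppose further that $n\to\infty$ with $\alpha$ fixed, $B$ bounded, $\log|\F|=o(n)$ and
\begin{equation}\label{eq:condition}
(k+1)(k+\log M)=o(n).
\end{equation}
If $\delta\to0$ slowly enough, the half-length is $\Phi^{-1}(1-\alpha/2)(\vh/n)^{1/2}+o(n^{-1/2})$, uniformly over lists and data.
\end{theorem}

\begin{proof}
We use Theorem~10 of \citet{maurer2009}: if $S^2$ is the sample variance of $n\ge2$ independent variables in $[0,1]$, then $(\E S^2)^{1/2}\le S+\{2t/(n-1)\}^{1/2}$ with probability at least $1-e^{-t}$. Under $\PR$, the terms $\xi_i(Y_i-f_i)$ are independent and lie in a common interval of length $2\sqrt B\le B$. Also, $\E_\PR\vh(f)$ is at least their average variance, which is at least $V$. Taking $t=\kappa+\nu$ and a union bound over $\F$, we get
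\[
V^{1/2}\le\vh^{1/2}+2B\sqrt{\theta/n}
\]
outside an event of $\PR$-probability at most $e^{-\kappa}$, and hence of $\Q_j$-probability at most $e^{-2\ell}$.

The quantile $x=\Phi^{-1}(1-\alpha/2+\delta)$ lies in $(0,\sqrt{2\ell}]$. Therefore $2xB\sqrt\theta/n\le3B\sqrt{\ell\theta}/n\le0.3R$. By Theorem~\ref{thm:gaussian}, the probability of not covering is at most $2(\alpha/2-\delta+3e^{-\ell})+e^{-2\ell}\le\alpha$.

For fixed $\delta$, the growth conditions imply $\sqrt nR\to0$. This remains true if $\delta\to0$ slowly enough. The last claim follows because $\vh\le2B$.
\end{proof}

For a quantitative version, take the default dictionary and $\delta=\alpha/(4n)$, with $\alpha$ and $B$ fixed. The half-length then exceeds that of the Wald interval by
\[
\mathcal O\left(\frac{k+\sqrt{(k+\log n)\log M}+\log^2n}{n}\right).
\]

\begin{remark}
Theorem~\ref{thm:gaussian} allows negative $x$, so it bounds the distribution function from both sides. In the regime of Theorem~\ref{thm:wald}, and if $V$ is bounded away from zero,
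\[
\max_{j\le M}\,\sup_x\Big|\Q_j\big(\sqrt{n/V}\,(\taut-\tau)\le x\big)-\Phi(x)\Big|\to0.
\]
Thus the error has the same limit law as that of the best centred HT estimator under $\PR$, and conditioning on any event of the list leaves this law unchanged.
\end{remark}

The auxiliary draw and the dependence on the order of the units can both be removed.

\begin{proposition}\label{prop:median}
Hold the data fixed and let $\tauh^{\mathrm{med}}$ be the median of $\taut$ over $G$ and a uniformly random order of the units. If $\taut$ is replaced by $\tauh^{\mathrm{med}}$, or by $\tauh$, the interval in Theorem~\ref{thm:wald} has coverage at least $1-2\alpha$ under every $\Q_j$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:wald} holds for each order, and the half-length depends neither on the order nor on $G$. If the interval around the median misses $\tau$, then the interval around $\taut$ misses it with probability at least $1/2$ given $Z$. The same argument applies to $\tauh$, which is the median over $G$ alone.
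\end{proof}

For 95\% coverage, the limiting length is then $\Phi^{-1}(0.9875)/\Phi^{-1}(0.975)\approx1.14$ times that of the Wald interval.

\section{Completely Randomized and Re-randomized Assignment}\label{sec:designs}

\subsection{Completely Randomized Experiments}

A completely randomized experiment (CRE) treats a uniformly chosen set of $n_1$ units and leaves $n_0=n-n_1$ as controls. It is itself a conditioned Bernoulli trial. Let $\pi_i=\pi=n_1/n$, and let $\vhn=\hat S(1)/\pi+\hat S(0)/(1-\pi)$ be Neyman's estimator, where $\hat S(1)$ and $\hat S(0)$ are the sample variances in the two arms.

\begin{proposition}\label{prop:cre}
Let $n_0,n_1\ge2$, and let each $\Q_j$ be the CRE conditioned on an event of probability at least $p$ under the CRE. Then Assumption~\ref{ass:list} holds with $k=\log\{(n+1)/p\}$. With the default dictionary, $\vh\le\vhn+B/n^2$.
\end{proposition}

\begin{proof}
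Under $\PR$, the most likely of the $n+1$ values of $\sum_iZ_i$ is $n_1$. This gives the first claim. Let $\bar Y_1$ and $\bar Y_0$ be the observed means and $c^*=(1-\pi)\bar Y_1+\pi\bar Y_0$. For a constant vector $f\equiv c$, expanding the squares gives
\[
\frac{n-1}n\,\vh(f)=\frac{n_1-1}{n_1}\,\frac{\hat S(1)}\pi+\frac{n_0-1}{n_0}\,\frac{\hat S(0)}{1-\pi}+\frac{(c-c^*)^2}{\pi(1-\pi)}.
\]
The dictionary contains a $c$ with $|c-c^*|\le1/(4n)$.
\end{proof}

As an example, take $d$ binary covariates. For every set of $s$ covariates, consider the vector that counts the treated units having each of them. List all values of this vector with probability at least $(n+1)^{-s-1}$. For each set, the omitted values have total probability at most $1/(n+1)$. We may take $k=(s+2)\log(n+1)$, and $M\le d^s(n+1)^s$. So a single interval is valid given the exact imbalance of \emph{any} $s$ covariates, apart from the omitted values. It is asymptotically no longer than Neyman's interval if $s^2\log(n)\log(dn)=o(n)$. No relation between covariates and outcomes is assumed.

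A stratified experiment is also a conditioned Bernoulli trial, with an additional $\log(n'+1)$ in $k$ for each stratum of size $n'$. Matched-pair and cluster designs reduce to Bernoulli trials and CREs on pairs and clusters \citep[Sections~3.4 and~4.3]{freidling2026}, so our results apply to them as well.

\subsection{Re-randomized Designs}

With $M=1$, Theorem~\ref{thm:wald} gives a finite-sample interval of asymptotic Wald length under every known acceptance rule with acceptance probability $e^{-o(\sqrt n)}$. The propensities $q_{j,i}$ rarely have a closed form. It is enough, however, to be able to check whether an assignment is acceptable.

\begin{proposition}\label{prop:mc}
Let $\Q_j=\PR(\cdot\mid E_j)$. For each $i$, complete the observed $Z_{<i}$ by $J\ge n^2e^k/\delta^2$ independent draws of the remaining coordinates from $\PR$. Among the completions that lie in $E_j$, let $\hat q_{j,i}$ be the share that treat unit $i$; if there are none, let $\hat q_{j,i}=\pi_i$. Use $\hat q_{j,i}$ instead of $q_{j,i}$ in the stakes, and triple the term $\sqrt{2\kappa\mu}$ in $R$. Then the interval in Theorem~\ref{thm:wald} has coverage at least $1-\alpha-\delta$ under every $\Q_j$.
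\end{proposition}

The proof is in Appendix~\ref{app:mc}. The number of checks is $nMJ$. For comparison, drawing one assignment by rejection sampling takes $1/\PR(E_j)$ checks on average.

\begin{remark}
A bound $K$ on the relative entropy of $\Q$ with respect to $\PR$ can replace Assumption~\ref{ass:list}. The positive part of $\log\{\Q(Z)/\PR(Z)\}$ has $\Q$-mean at most $K+1$. It therefore exceeds $(K+1)/\delta$ with probability at most $\delta$. For $\delta\le1/2$, conditioning on the complement gives a design that satisfies the assumption with $k=(K+1)/\delta+\log2$. Listing this design instead of $\Q$ costs at most $\delta$ in coverage. Hence every known design with $K=o(\sqrt n)$ admits a finite-sample interval of asymptotic Wald length.
\end{remark}

\subsection{Classes of Bounded Dimension}

The size of the list can be replaced by its Vapnik--Chervonenkis (VC) dimension.

\begin{proposition}\label{prop:vc}
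Let $\mathcal E$ be a class of subsets of $\{0,1\}^n$ with VC dimension $d$, each of $\PR$-probability at least $e^{-k}$. There is a list in $\mathcal E$ with $\log M\le(d+1)(k+\ell+2)$ such that every interval satisfying~\eqref{eq:goal} for this list has coverage at least $1-\alpha-\delta$ given any $E\in\mathcal E$.
\end{proposition}

\begin{proof}
By \citet[Corollary~1]{haussler1995}, a subfamily that is $\epsilon$-separated in the distance $\PR(E\triangle E')$ has at most $e(d+1)(2e/\epsilon)^d$ members. Take a maximal one with $\epsilon=\delta e^{-k}/2$. Every $E\in\mathcal E$ is within $\epsilon$ of a member $E'$, and
$\PR(\tau\notin C\mid E)\le\{\alpha\PR(E')+\epsilon\}/\PR(E)\le\alpha+2\epsilon e^k$.
\end{proof}

For fixed $k$, the Wald length is thus attainable for every class of dimension $o(n)$.

\section{Lower Bounds}\label{sec:lower}

In this section, $\pi_i=1/2$ for all $i$. A \emph{list} consists of at most $M$ events of probability at least $e^{-k}$. Intervals and estimators may be randomized. The proofs of the three main statements are in Appendix~\ref{app:lower}. They rest on the fact that a treatment effect can be imitated exactly by conditioning on an imbalance.

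\begin{lemma}\label{lem:two}
Let $1\le g\le d\le n$ be integers. There are events $E_y$, $y\in\{0,1\}^d$, which depend only on $Z_1,\ldots,Z_d$ and have a common probability $p\ge(3/32)^g\ge e^{-3g}$, and two priors on $y$ and the potential outcomes of the first $d$ units, with the following properties.
\begin{enumerate}
\item[(a)] If $Z\sim\PR(\cdot\mid E_y)$, then $(Z,Y_1,\ldots,Y_d)$ has the same law under both priors.
\item[(b)] Under the first prior, $y$ is uniform and $Y_i(0)=Y_i(1)=y_i$.
\item[(c)] Under the second prior, $Z\sim\PR$ is independent of the potential outcomes. The total effect $\sum_{i\le d}\Delta_i$ is a function of the observed data and is at least $\sqrt{gd/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal U=\{u\in\{\pm1\}^d:\sum_iu_i\ge\sqrt{gd/8}\}$ and $p=2^{-d}|\mathcal U|$. A sum $S$ of $b$ random signs has $\E S^4\le3b^2$. By the Paley--Zygmund inequality and symmetry, $S\ge\sqrt b/2$ with probability at least $3/32$. Splitting the coordinates into $g$ groups of size at least $d/(2g)$ shows that $p\ge(3/32)^g$.

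Let $E_y=\{z:((2z_i-1)(2y_i-1))_{i\le d}\in\mathcal U\}$. For binary outcomes, the data are equivalent to $(Z,U)$, where $U_i=(2Z_i-1)(2Y_i-1)$. For fixed $z$, the map from $y$ to $U$ under the first prior is a bijection. So $(Z,U)$ is uniform on $\{0,1\}^n\times\mathcal U$.

For the second prior, draw $y$ uniformly and, independently, $u$ uniformly from $\mathcal U$. Set $Y_i(1)=(1+u_i)/2$ and $Y_i(0)=(1-u_i)/2$. Then $U_i=\Delta_i=u_i$, and $(Z,U)$ is again uniform on $\{0,1\}^n\times\mathcal U$.
\end{proof}

\subsection{Minimax Length}

Let $L^*(n,k,M,\alpha)$ be the infimum of all $L$ with the following property: every list admits an interval that satisfies~\eqref{eq:goal} and has expected length at most $L$, given each listed event and for all potential outcomes.

\begin{theorem}\label{thm:minimax}
For all $n\ge2$, $k\ge0$, $M\ge1$ and $\alpha\le0.05$, the ratio of $L^*(n,k,M,\alpha)$ to the expression~\eqref{eq:rate} lies between two positive universal constants.
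\end{theorem}

The first term in~\eqref{eq:rate} is the usual randomization error. The second arises because an event may fix the treatments of about $k$ units. The third is the price of not knowing which event matters. It reaches $\sqrt{k/n}$ only when $\log M$ is of order $n$.

For fair coins, the worst-case half-length of the Wald interval is $\{\Phi^{-1}(1-\alpha/2)+o(1)\}/\sqrt n$. The next theorem shows that condition~\eqref{eq:condition} is exactly what is needed to match it.

\begin{theorem}\label{thm:threshold}
Fix $\alpha\in(0,1)$, and let $k\to\infty$ and $M$ depend on $n$. The following are equivalent.
\begin{enumerate}
\item[(i)] $k(k+\log M)=o(n)$.
\item[(ii)] There are $\epsilon_n\to0$ such that every list admits an interval of half-length $\{\Phi^{-1}(1-\alpha/2)+\epsilon_n\}/\sqrt n$ that satisfies~\eqref{eq:goal}.
\end{enumerate}
\end{theorem}

\subsection{Linear Estimators}

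We call $T=b_0(Z)+\sum_ib_i(Z)Y_i$ a linear estimator. Its coefficients are arbitrary functions of the assignment and may be tailored to the list and to covariates. This class contains the HT and H\'ajek estimators, post-stratification, balancing weights and least-squares regression adjustment \citep{lin2013}. Our estimator is not linear, since the centres depend non-linearly on earlier outcomes.

\begin{proposition}\label{prop:linear}
There is a universal constant $c$ such that, for $3\le k\le n$ and $M\ge cne^{2k}$, some list has the following property. For every linear estimator $T$, there are a listed event $E$ and binary potential outcomes with
\[
\PR\Big(|T-\tau|\ge\tfrac1{14}\sqrt{k/n}\ \Big|\ Z\in E\Big)\ge\frac13.
\]
\end{proposition}

For $k=\frac12\log n$, a list of $O(n^2)$ events thus rules out the root-$n$ rate for all linear estimators. For $k=n^{0.4}$ and $M=\lceil cne^{2k}\rceil$, their error is at least of order $n^{-0.3}$. In both cases, the interval of Theorem~\ref{thm:wald} has the Wald length asymptotically.

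\section{Discussion}\label{sec:discussion}

A randomization interval of ordinary length cannot be valid given everything that is visible in the assignment. We have shown that it can be valid given any one of a very large number of features, and we have located the boundary. In particular, an analyst does not need to know the re-randomization rule in order to retain the precision of an unrestricted experiment. A long list that contains the rule is enough.

The results have limitations. The list must not be chosen in the light of the realized assignment, and its events concern the assignment only. They do not cover selection on the observed outcomes. Our constants are explicit but not optimized: for a few thousand units, $R$ is larger than the Wald term. The computing time grows linearly in $M$ and $|\F|$, so for exponentially long lists our theorems describe what is statistically possible. Fast versions for structured lists remain to be found.

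Finally, the exact normal quantile relies on adding noise when the centres predict better than the dictionary. It would be useful to turn this gain into a shorter interval. We have also treated $\underline\pi$ as fixed and do not claim that the dependence of $R$ on it is optimal.

\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:gaussian}

We fix $\Q=\Q_j$ and use the notation
\[
H^2=2(\ell+\log n),\qquad s_i=v_i\rb_i^2,\qquad t^*=nV/B^2,
\]
\[
t_0=t^*+5\nu+\theta+4H^2,\qquad t_i=t_0-\sum_{l\le i}s_l.
\]
The numbers $s_i\in[0,1/4]$ and $t_i$ are predictable, and $t_0$ is deterministic. From~\eqref{eq:parameters} and $n\ge2$, we have
\begin{equation}\label{eq:sizes}
4\le H^2\le2\theta,\qquad t^*\le t_0\le t^*+9\theta.
\end{equation}

\subsection{The Missing Variance}

\begin{lemma}\label{lem:deficit}
With $\Q$-probability at least $1-e^{-2\ell}/2$,
\[
t_n\ge4H^2\qquad\text{and}\qquad \big|t_n^{1/2}-\hat D^{1/2}\big|\le4\sqrt\theta.
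\]
\end{lemma}

\begin{proof}
For $f\in\F$, define
\[
D_f=5\nu+\frac1{B^2}\sum_i\frac{(w_i-f_i)^2}{v_i}-\sum_is_i.
\]
Since $s_i=(w_i-m_i)^2/(B^2v_i)$, equation~\eqref{eq:moments} shows that $\hat D_f-D_f$ is a sum of $\PR$-martingale differences. The $i$-th summand of $\hat D_f$ equals
\[
\frac{m_i-f_i}{B}\cdot\frac{\xi_i^2}{B}\,(2Y_i-f_i-m_i).
\]
The last factor lies in a predictable interval of length $2$ that contains zero, and $0<\xi_i^2/B\le1$. So the summand lies in a predictable interval of length $2|m_i-f_i|/B$. By Hoeffding's lemma,
\[
\E_\PR\exp\{\lambda(\hat D_f-D_f)-\lambda^2K_f/2\}\le1\qquad\text{for all real }\lambda.
\]
We apply the method of mixtures \citep{delapena2009} and integrate over $\lambda\sim\mathcal N(0,1)$:
\[
\E_\PR\left[(1+K_f)^{-1/2}\exp\left\{\frac{(\hat D_f-D_f)^2}{2(1+K_f)}\right\}\right]\le1.
\]
Note that $1+K_f\le1+n/16\le n$. We use Markov's inequality at level $e^{-\kappa-\nu}$ and a union bound over $\F$. Outside an event of $\PR$-probability at most $e^{-\kappa}/2$, and hence of $\Q$-probability at most $e^{-2\ell}/2$, all $f$ satisfy
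\[
(\hat D_f-D_f)^2\le2\theta(1+K_f)\le4\theta\hat D_f,
\]
where the second step is Lemma~\ref{lem:path}. This is equivalent to
\[
\big(\hat D_f^{1/2}-\sqrt\theta\big)^2\le D_f+\theta\le\big(\hat D_f^{1/2}+\sqrt\theta\big)^2.
\]
Hence $D_f+\theta\ge0$ and $|(D_f+\theta)^{1/2}-\hat D_f^{1/2}|\le\sqrt\theta$. Both statements are preserved by taking minima over $f$, and $\min_fD_f+\theta=t_n-4H^2$. Thus $t_n\ge4H^2$ and, by~\eqref{eq:sizes}, $|t_n^{1/2}-\hat D^{1/2}|\le\sqrt\theta+2H\le4\sqrt\theta$.
\end{proof}

\subsection{Comparison with a Gaussian Increment}

\begin{lemma}\label{lem:step}
Let $H\ge2$, $t\ge4H^2$ and $0\le s\le1/4$. Let $\varepsilon$ have mean zero and variance $\sigma^2$, and take at most two values, at distance at most one. If
\[
\beta\ge\frac{H^2s}{t}+\frac{H|\sigma^2-s|}{\sqrt t},
\]
then, for every real $y$,
\[
\E\,\Phi\left(\frac{y+\varepsilon-\beta}{\sqrt t}\right)\le\Phi\left(\frac y{\sqrt{t+s}}\right)+\frac{e^{-H^2/2}}{20}.
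\]
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, set
\[
t_\lambda=t+(1-\lambda)s,\qquad F(u)=\Phi(u/\sqrt{t_\lambda}),\qquad U=y+\sqrt\lambda\,\varepsilon-\lambda\beta,\qquad\psi(\lambda)=\E F(U).
\]
We have to bound $\psi(1)-\psi(0)$. As $\psi$ is continuous, it suffices to show that $\psi'(\lambda)\le e^{-H^2/2}/20$ on $(0,1)$.

Let $I$ be the convex hull of the values of $U$; its length is at most one. Because $\varepsilon$ is centred and takes at most two values, the mean value theorem gives $\E[\varepsilon F'(U)]=\sqrt\lambda\,\sigma^2F''(u^*)$ for some $u^*\in I$. The heat equation gives $\partial_\lambda F=-\frac s2F''$. Therefore
\begin{align*}
\psi'(\lambda)&=\frac{\sigma^2}2F''(u^*)-\frac s2\,\E F''(U)-\beta\,\E F'(U)\\
&\le\frac s2\max_I|F'''|+\frac{|\sigma^2-s|}2\max_I|F''|-\beta\min_IF'.
\end{align*}
Write $h=u/\sqrt{t_\lambda}$ and let $\phi$ be the normal density. Then $F'=\phi(h)/\sqrt{t_\lambda}$, $|F''|=|h|F'/\sqrt{t_\lambda}$ and $|F'''|=|h^2-1|F'/t_\lambda$.

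Suppose first that $|h|\le H$ throughout $I$. Then $|F''|\le HF'/\sqrt t$ and $|F'''|\le H^2F'/t$ on $I$. The slope of $\log F'$ is at most $H/\sqrt t\le1/2$ in absolute value, so $\max_IF'\le2\min_IF'$. The condition on $\beta$ now gives $\psi'(\lambda)\le0$.

Otherwise, $|h|\ge H-1/(2H)>\sqrt2$ throughout $I$. The function $h^2\phi(h)$ decreases for $h\ge\sqrt2$. So both $|F''|$ and $|F'''|$ are at most
\[
\frac{h^2\phi(h)}t\le\frac{H^2\phi(H-1/(2H))}{4H^2}\le\frac{e^{1/2}\phi(H)}4.
\]
Since $s$ and $|\sigma^2-s|$ are at most $1/4$, we obtain $\psi'(\lambda)\le e^{1/2}\phi(H)/16\le e^{-H^2/2}/20$.
\end{proof}

\subsection{Gaussian Concentration Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
We treat the positive sign. For the negative sign, replace $X_i$, $A$ and $G$ by their negatives.

Under $\Q$ and given $Z_{<i}$, the increment $(Z_i-q_i)\rb_i$ is centred and takes at most two values, at distance at most one. Its variance is $\sigma_i^2=q_i(1-q_i)\rb_i^2$. We have $Bv_i^{3/2}\ge\underline\pi^{-1/2}(1-\underline\pi)^{3/2}\ge1/2$ and $|\rb_i|\le1/(Bv_i)$. Hence
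\[
|\sigma_i^2-s_i|=|a_i|\,|1-q_i-\pi_i|\,\rb_i^2\le\frac{|a_i|\sqrt{s_i}}{Bv_i^{3/2}}\le2|a_i|\sqrt{s_i}.
\]
When $t_i\ge4H^2$, it follows that $H|\sigma_i^2-s_i|/\sqrt{t_i}\le a_i^2+H^2s_i/t_i$. So Lemma~\ref{lem:step} applies with $t=t_i$, $s=s_i$ and the predictable shift
\[
\beta_i=a_i^2+2H^2s_i/t_i.
\]
Define
\[
\Psi_i=\Phi\left(\frac{X_i-\sum_{l\le i}\beta_l-x\sqrt{t_0}}{\sqrt{t_i}}\right)\ \text{ if }t_i\ge4H^2,\qquad\Psi_i=0\ \text{ otherwise.}
\]
The event $\{t_i\ge4H^2\}$ is determined by $Z_{<i}$ and implies $t_{i-1}\ge4H^2$. Therefore $\E_\Q[\Psi_i\mid Z_{<i}]\le\Psi_{i-1}+e^{-H^2/2}/20$. We have $\Psi_0=1-\Phi(x)$ and $ne^{-H^2/2}=e^{-\ell}$. As $G$ is independent of $Z$,
\begin{equation}\label{eq:lindeberg}
\Q\Big(t_n\ge4H^2,\ X_n+\sqrt{t_n}\,G>x\sqrt{t_0}+\sum_i\beta_i\Big)=\E_\Q\Psi_n\le1-\Phi(x)+\frac{e^{-\ell}}{20}.
\end{equation}

Next, we bound the shifts on $\{t_n\ge4H^2\}$. Since $t_{i-1}-1/4\le t_i$,
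\[
\sum_i\frac{s_i}{t_i}\le\sum_i\int_{t_i-1/4}^{t_{i-1}-1/4}\frac{du}u=\log\left(1+\frac{\sum_is_i}{t_n-1/4}\right)\le\log\Big(1+\frac n4\Big)\le\log n.
\]

Let $\mathcal G$ be the event that $|G|\le\sqrt{2\ell}$ and that the conclusions of Theorem~\ref{thm:drift} and Lemma~\ref{lem:deficit} hold. Its complement has probability at most $2e^{-\ell}+\frac52e^{-2\ell}$. On $\mathcal G$, we have $t_n\ge4H^2$ and $\sum_i\beta_i\le\kappa+2H^2\log n$. Moreover, by~\eqref{eq:decomposition},
\[
\frac nB(\taut-\tau)=X_n+A+\hat D^{1/2}G\le X_n+\sqrt{t_n}\,G+\sqrt{2\kappa\mu}+\kappa+4\sqrt{2\ell\theta}.
\]
By~\eqref{eq:sizes}, $x\sqrt{t_0}\le x\sqrt{t^*}+3\sqrt{2\ell\theta}$ for all $x\le\sqrt{2\ell}$. Hence, on $\mathcal G$ and outside the event in~\eqref{eq:lindeberg},
\[
\frac nB(\taut-\tau)\le x\sqrt{t^*}+\sqrt{2\kappa\mu}+2\kappa+7\sqrt{2\ell\theta}+2H^2\log n\le\frac nB\Big(x\sqrt{V/n}+R\Big).
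\]
Since $e^{-\ell}<1/4$, the exceptional probabilities add up to at most $1-\Phi(x)+3e^{-\ell}$.
\end{proof}

\section{Proofs of Section~\ref{sec:designs}}\label{app:mc}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
Fix the true design $\Q=\PR(\cdot\mid E)$ and generate all simulation draws in advance, independently of $Z$. Given these draws, $\hat a_i=\hat q_i-\pi_i$ and the centres are predictable, and Lemma~\ref{lem:path} holds with $\hat a_i$ in place of $a_i$. The first inequality of that lemma is used only once, to bound $|\sum_ia_ir_i|$ in Theorem~\ref{thm:drift}.

Let $\epsilon=\sum_i|\hat q_i-q_i|$. Suppose that $\epsilon\le1$ and $\sum_ia_i^2\le\kappa$. Since $\kappa\ge2\log4$, we get $\sum_i\hat a_i^2\le(\sqrt\kappa+1)^2\le3\kappa$ and
\[
\Big|\sum_ia_ir_i\Big|\le1+\frac\mu\eta+\frac{3\eta\kappa}2=1+2\sqrt{2\kappa\mu}\le3\sqrt{2\kappa\mu}.
\]
All other steps are unchanged. So the probability that $\epsilon\le1$ and the enlarged interval misses $\tau$ is at most $\alpha$.

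It remains to bound the probability that $\epsilon>1$. Let $p_i=\PR(E\mid Z_{<i})$. Given $Z_{<i}$, the number $N_i$ of acceptable completions is binomial with parameters $J$ and $p_i$. Given also $N_i$, the mean squared error of $\hat q_i$ is at most $1/(N_i+1)$. The conditional mean of this bound is at most $1/(Jp_i)$. The law of $Z_{<i}$ under $\Q$ has density $p_i/\PR(E)$ with respect to its law under $\PR$, so $\E_\Q[1/p_i]\le e^k$. Hence $\E\epsilon\le n\sqrt{e^k/J}\le\delta$, and Markov's inequality completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Minimax Length}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Call the three summands in~\eqref{eq:rate} $A_1$, $A_2$ and $A_3$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

\emph{Upper bound.} The interval $[-1,1]$ always covers, so we may assume $A_1+A_2+A_3\le1$. If $\log M\le n$, we apply Proposition~\ref{prop:hoeffding}. In this case
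\[
\sqrt{\kappa\mu}+\kappa\lesssim\sqrt{k\log M}+k+\sqrt{n\log(1/\alpha)},
\]
which gives the claim. If $\log M>n$, we use the estimator $n^{-1}\sum_i\xi_i(Y_i-1/2)$, whose terms lie in $[-1,1]$. Hoeffding's inequality under $\PR$ at level $\alpha e^{-k}$ gives the half-length $[2\{k+\log(2/\alpha)\}/n]^{1/2}\lesssim A_1+A_3$.

\emph{Lower bound.} It suffices to show that $L^*\gtrsim\min\{1,A_i\}$ for each $i$.

For $A_1$, the list consists of the whole space. Apply Lemma~\ref{lem:two} with $d=n$ and $g=\min\{n,\lfloor\log(1/\alpha)/\log20\rfloor\}\ge1$. Under the first prior, a valid interval misses zero with probability at most $\alpha/p\le20^{-g}(32/3)^g\le8/15$. The same holds under the second prior, because the data have the same law. There, $Z\sim\PR$, so the interval misses $\tau\ge\sqrt{g/(8n)}$ with probability at most $0.05$. Its expected length is therefore at least $0.4\sqrt{g/(8n)}\gtrsim\min\{1,A_1\}$.

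If $k<3$, then $A_2$ and $A_3$ are at most $3/\sqrt n$ and we are done. Let $k\ge3$.

For $A_2$, the list consists of the event that the first $d=\min\{n,\lfloor k\rfloor\}$ units are treated. On this event, changing their control outcomes from $1$ to $0$ changes $\tau$ by $d/n$ and leaves the data unchanged. A valid interval contains both values of $\tau$ with probability at least $0.9$. So $L^*\ge0.9\,d/n\gtrsim\min\{1,A_2\}$.

For $A_3$, we may assume $M\ge2$. Let $d=\min\{n,\lfloor\log_2M\rfloor\}\ge\frac12\min\{n,\log M\}$ and $g=\lfloor k/3\rfloor\ge k/6$. If $g>d$, then $A_3\le A_2$. Otherwise, list the $2^d$ events of Lemma~\ref{lem:two} and set all outcomes of the other units to zero. Under the second prior, a valid interval contains both zero and $\tau\ge\sqrt{gd/8}/n$ with probability at least $0.9$. Hence $L^*\gtrsim A_3$.
\end{proof}

\subsection{The Threshold for the Wald Length}

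\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The default dictionary contains the constant $1/2$, so $\vh\le n/(n-1)$. Thus (i) implies (ii) by Theorem~\ref{thm:wald}.

Suppose that (i) fails. Along a subsequence, $k(k+\log M)\ge2cn$ for some $c>0$. We first construct a block of $d=o(n)$ units, a list that depends only on this block, and two priors for the block.

If $k^2\ge cn$, take $d=\lfloor\sqrt{cn}\rfloor$ and the event that the whole block is treated. All its treated outcomes are $1$. Its control outcomes are $1$ under the first prior and $0$ under the second. Otherwise, $k\log M\ge cn$. We then use Lemma~\ref{lem:two} with $d=\lfloor cn/k\rfloor\le\log M$ and $g=\lfloor k/3\rfloor\le d$. Here $d=o(n)$ because $k\to\infty$.

In both cases, the block's data have the same law under the two priors. Its total effect is zero under the first prior. Under the second, it is a function $\Gamma$ of the block's data with $\Gamma\ge2c'\sqrt n$, for a constant $c'>0$ and all large $n$. We choose between the priors by a fair coin $I\in\{0,1\}$, which is then independent of the data.

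We now specify the other $n-d$ units, independently of the block. Fix $a>4$ and draw $h$ uniformly from $[0,a]$. Independently for each unit, set $(Y_i(1),Y_i(0))=(1,0)$ with probability $h/\sqrt n$. Otherwise, let both outcomes equal the same fair random bit. The number of units of the first kind is $h\sqrt n+o_P(\sqrt n)$, so
\begin{equation}\label{eq:local}
\sqrt n\,\tau=h+I\,\Gamma/\sqrt n+o_P(1).
\end{equation}
Given $h$, the signs $U_i=(2Z_i-1)(2Y_i-1)$ of these units are independent with mean $h/\sqrt n$, and they are independent of $Z$. Let $S=n^{-1/2}\sum_{i>d}U_i$. The log-likelihood of $h$ is
\[
\sum_{i>d}\log(1+hU_i/\sqrt n)=hS-h^2/2+o(1),
\]
uniformly in $h\in[0,a]$ and in the data. Hence the posterior of $h$ is within $o(1)$, in total variation, of $\mathcal N(S,1)$ conditioned on $[0,a]$.

Removing this conditioning changes the law by $\Pr(S+G\notin[0,a]\mid S)$ in total variation, where $G$ is an independent standard normal variable. We have $\E(S+G-h)^2\le2+o(1)$, and $h$ is within $\sqrt a$ of an endpoint with probability $2/\sqrt a$. By Chebyshev's inequality, the mean change is at most $2/\sqrt a+2/a+o(1)$.

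Let $\zeta=\Phi^{-1}(1-\alpha/2)$ and let $T$ be the centre of an interval as in (ii). At least one of the two numbers $S$ and $S+\Gamma/\sqrt n$ is at distance $c'$ or more from $\sqrt nT$. The coin $I$ is independent of $h$ and the data. By~\eqref{eq:local}, the upper limit of the coverage under our prior is thus at most
\[
\tfrac12\Pr(|G|\le\zeta)+\tfrac12\Pr(|G-c'|\le\zeta)+\frac2{\sqrt a}+\frac2a.
\]
For large $a$, this is smaller than $1-\alpha$. But averaging~\eqref{eq:goal} over the prior gives coverage at least $1-\alpha$, a contradiction.
\end{proof}

\subsection{Linear Estimators}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Apply Lemma~\ref{lem:two} with $d=n$ and $g=\lfloor k/3\rfloor$, so that $p\ge e^{-k}$. Put $\gamma=\frac12\sqrt{g/(8n)}\ge\frac1{14}\sqrt{k/n}$. For a linear estimator $T$, define
\[
\varphi_T(y)=\frac1p\sum_z\PR(z)\,\mathbf 1\Big\{z\in E_y,\ b_0(z)+\sum_ib_i(z)y_i>\gamma\Big\}.
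\]
This is the probability that $T>\gamma$ given $E_y$, when $Y_i(0)=Y_i(1)=y_i$ and so $\tau=0$.

For fixed $z$, the indicator describes a set of vectors $y$ that is the intersection of a fixed set with a half-space. As the coefficients vary, these sets form a class of VC dimension at most $n+1$. For a class of dimension at most $d'$, where $d'\ge1$, and $J$ independent draws, the expected largest difference between empirical and true probabilities is at most $c_0\sqrt{d'/J}$, with $c_0$ universal \citep[Theorem~8.3.23]{vershynin2018}. We apply this to uniform draws of $y$ and average over $z\sim\PR$. This shows that there are $y^1,\ldots,y^J$ such that, for all linear $T$ simultaneously,
\[
\Big|\frac1J\sum_{j=1}^J\varphi_T(y^j)-\bar\varphi_T\Big|\le c_0e^k\sqrt{\frac{n+1}J},\qquad\text{where }\bar\varphi_T=2^{-n}\sum_y\varphi_T(y).
\]
For $J=\lceil9c_0^2(n+1)e^{2k}\rceil$, the bound is at most $1/3$. Our list consists of $E_{y^1},\ldots,E_{y^J}$ and the whole space.

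If $\bar\varphi_T\ge2/3$, then $\varphi_T(y^j)\ge1/3$ for some $j$, and the claim holds with $E=E_{y^j}$. Otherwise, $T\le\gamma$ with probability more than $1/3$ under the first prior, and hence under the second. Under the second prior, $\tau\ge2\gamma$ and $Z\sim\PR$ is independent of the potential outcomes. So the claim holds for some population, with $E$ equal to the whole space.
\end{proof}

\end{document}
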